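# PENALIZED LIKELIHOOD REGRESSION: THE ASYMPTOTIC LOSS UNDER LIGHT SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized likelihood regression with random covariates is analysed without assuming a bound on the estimate. The true function is bounded and lies in the model space, the penalty has eigenvalues of order $\nu^r$, and a moment bound is placed on a reproducing kernel. Under the uniform kernel bound satisfied by ordinary smoothing splines, we show for bounded responses that the symmetrized Kullback-Leibler loss equals an explicit variance term up to $o_p(n^{-1}\lambda^{-1/r}+\lambda)$ whenever $\lambda\to0$ and $n\lambda^{1/r}\to\infty$. Gu and Qiu (1994) obtained the order of the loss for $n\lambda^{2/r}\to\infty$. Under the same kernel bound, their exponent $2$ becomes $3/2$ for Poisson responses, and $(4r+1)/(3r+1)$ for the mean square error in any exponential family. These exponents cannot be lowered over the class of models considered.

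**Key words and phrases:** Penalized likelihood, Poincaré inequality, rate of convergence, symmetrized Kullback-Leibler distance, undersmoothing.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$. The covariate has density $f>0$ on an arbitrary domain $\mathcal X$. Given $x$, the response has density $\exp\{y\eta_0(x)-b(\eta_0(x))+c(y)\}$ from a nondegenerate exponential family, with the dispersion set to one. We put $b=\infty$ off the natural parameter space, whose interior is $\Theta$. The estimate $\hat\eta$ minimizes

$$-\frac1n\sum_{i=1}^n\{y_i\eta(x_i)-b(\eta(x_i))\}+(\lambda/2)J(\eta)\tag{1}$$

over a Hilbert space $\mathcal H$, where $J$ is a quadratic roughness penalty (O'Sullivan, Yandell and Raynor (1986)). Write $\mu=\dot b(\eta)$, $v=\ddot b(\eta)$, $Pg=\int gf\,dx$, and $P_n$ for the sample average. The two losses of interest are the symmetrized Kullback-Leibler distance and a weighted mean square error,

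$$D=P\{(\hat\eta-\eta_0)(\hat\mu-\mu_0)\},\qquad V(\hat\eta-\eta_0)=P\{v_0(\hat\eta-\eta_0)^2\}.\tag{2}$$

We set $D=\infty$ if $\hat\eta$ leaves $\Theta$ on a set of positive design probability.

When the eigenvalues of $J$ relative to $V$ grow like $\nu^r$, Gu and Qiu (1994, Theorem 3) show that both losses are $O_p(n^{-1}\lambda^{-1/r}+\lambda)$ as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$. They use two further conditions. Their A.3 requires $\hat v/v_0$ to stay between positive constants, and so concerns the estimate itself. Their A.4 bounds the fourth moments of the eigenfunctions.

Later work can dispense with these conditions, but retains a similar restriction on $\lambda$. Mammen and van de Geer (1997) use entropy bounds, with $\lambda$ no smaller than the rate-optimal order. The Bahadur representation of Shang and Cheng (2013) requires $n\lambda^{2/r}\to\infty$. Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) and Huang and Su (2021) convert a quadratic error bound into a uniform one, which needs $n$ to exceed the effective dimension times a squared embedding constant. This again gives $n\lambda^{2/r}$ for smoothing splines, and $n\lambda^{1+1/r}$ for general bounded kernels. For least squares, $n$ need only exceed the squared embedding constant by a logarithmic factor (Fischer and Steinwart (2020)). See Kalogridis (2026) for M-estimation with additive errors in terms of the same constant.

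This article determines how far $\lambda$ may be reduced, and replaces the order bound by an expansion. We assume a bounded $\eta_0\in\mathcal H$ and a kernel condition, B.2 below, of which A.4 is a special case. Under the form of B.2 that holds for ordinary smoothing splines, the expansion is valid as $\lambda\to0$ and $n\lambda^{\kappa/r}\to\infty$, where

- $\kappa=1$ for $D$ with bounded responses;
- $\kappa=(4r+1)/(3r+1)$ for $V$ in any family;
- $\kappa=3/2$ for $D$ with Poisson responses;
- $\kappa=2$ for $D$ in any family.

The last range is essentially known. The first involves no logarithm and contains every $\lambda$ for which the bound of Gu and Qiu tends to zero. Counterexamples show that the other three exponents are best possible under our assumptions.

The main device is a repeated clipping of the linearized estimate at coarser and coarser resolutions. Iterated truncation goes back to de Leeuw, Kahane and Katznelson (1977); see also Lyubarskii and Vershynin (2010). Representing random signs by a bounded function is an idea of Talagrand (1990), where it costs a logarithm. Krieg and Sonnleitner (2024) avoid the logarithm for $L_1$ approximation in Sobolev spaces by geometric arguments. We avoid it on an arbitrary domain through a Poincaré inequality.

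Cubic spline logistic regression will serve as an illustration. Here $\mathcal X=[0,1]$, $J(\eta)=\int\ddot\eta^2dx$ and $r=4$. For $f$ bounded above and away from zero, we obtain the expansion of $D$ for all $n^{-4}\ll\lambda\ll1$. The range of Gu and Qiu is $n^{-2}\ll\lambda\ll1$.

## 2. Asymptotic Analysis

### 2.1. Smoothness assumptions

The first two assumptions are those of Gu and Qiu (1994), with complete continuity stated in the form in which it is used. The bilinear forms of $V$ and $J$ are denoted by $V(\cdot,\cdot)$ and $J(\cdot,\cdot)$.

**Assumption A.1.** $\mathcal H$ is a Hilbert space under $V+J$, with continuous evaluations. It has an orthogonal basis $\phi_\nu$ with $V(\phi_\nu,\phi_\mu)=\delta_{\nu\mu}$ and $J(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu\mu}$, where $0\le\rho_\nu\uparrow\infty$.

**Assumption A.2.** For some $r>1$, $\rho_\nu/\nu^r$ lies between positive constants for all large $\nu$.

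Put $\|g\|^2=(V+\lambda J)(g)$. This norm has reproducing kernel

$$K_\lambda(x,x')=\sum_\nu\frac{\phi_\nu(x)\phi_\nu(x')}{1+\lambda\rho_\nu}.$$

Thus $K_\lambda(x):=K_\lambda(x,x)=\sup_g g(x)^2/\|g\|^2$. Let $\|\cdot\|_q$ be the $L_q(P)$ norm, and $\|\cdot\|_\infty$ the supremum over $\mathcal X$.

**Assumption B.1.** $\eta_0\in\mathcal H$, and its values lie in a compact subset of $\Theta$.

**Assumption B.2.** For some $q\in(1,\infty]$ and $s\in[1/r,1]$, $\|K_\lambda\|_q\le C\lambda^{-s}$ for all $\lambda\in(0,1]$.

Three cases of B.2 deserve mention.

1. Condition A.4, namely $\sup_{\nu,\mu}P(v_0^2\phi_\nu^2\phi_\mu^2)<\infty$, gives $q=2$ and $s=1/r$ on expanding $PK_\lambda^2$.
2. A bounded kernel gives $q=\infty$ and $s=1$, since $K_\lambda\le K_1/\lambda$.
3. Consider splines with a derivative penalty of order $l>p/2$ on a bounded Lipschitz domain in $\mathbb R^p$, with $f$ bounded above and away from zero. Then $r=2l/p$ (cf. Utreras (1988)). Sobolev's inequality $\|g\|_\infty^2\le CV(g)^{1-1/r}(V+J)(g)^{1/r}$ gives $q=\infty$ and $s=1/r$. This covers the cubic spline.

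All four assumptions are in force from now on, and $\lambda$ is nonrandom with

$$\lambda\to0,\qquad n^{1-1/q}\lambda^s\to\infty.\tag{3}$$

In the three cases, the second condition reads $n\lambda^{2/r}\to\infty$, $n\lambda\to\infty$ and $n\lambda^{1/r}\to\infty$. Define

$$N=\lambda^{-1/r},\qquad\delta^2=N/n+\lambda,\qquad\sigma^2=n^{-1}\sum_\nu(1+\lambda\rho_\nu)^{-2}.$$

By A.2, both $n\sigma^2$ and $\sum_\nu(1+\lambda\rho_\nu)^{-1}$ have exact order $N$. By (3), $\delta\to0$.

Below, $c$ and $C$ are positive constants not depending on $n$ or $\lambda$, and $n$ is large. By B.1, $c\le v_0\le C$. Moreover, for some $\beta$, the errors $\varepsilon_i=y_i-\mu_0(x_i)$ satisfy

$$E(\varepsilon_i\mid x_i)=0,\qquad E\{\exp(|\varepsilon_i|/\beta)\mid x_i\}\le2.\tag{4}$$

### 2.2. Linear approximation

We first discard points of high leverage. For $j\ge1$ let $I_j=\{\nu:2^j\lambda(1+\rho_\nu)\le1\}$, and set

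$$k_0=K_\lambda,\qquad k_j=\sum_{\nu\in I_j}\phi_\nu^2,\qquad k=\Big\{\sum_{j\ge0}(j+1)^2k_j^{1/2}\Big\}^2.$$

We have $k_j\le2K_{2^j\lambda}$ if $2^j\lambda\le1$, and $k_j=0$ otherwise. Minkowski's inequality gives $\|k\|_q\le C\lambda^{-s}$. Hence (3) implies $P(k1\{k>\gamma n\})\to0$ for each fixed $\gamma>0$. We may therefore choose $\gamma=\gamma_n\to0$ such that, with $\chi=1\{k\le\gamma n\}$ and $\bar\chi=1-\chi$,

$$P(k\bar\chi)\le\gamma^2.\tag{5}$$

For $q=\infty$ we take $\gamma=\|k\|_\infty/n$, so that $\chi\equiv1$. In general $nP\bar\chi\le\gamma$, so all $\chi(x_i)$ equal one with probability tending to one. We use this without further comment in statements about $O_p$ and $o_p$.

The random part of the linear approximation of Gu and Qiu is then

$$Z=\frac1n\sum_{i=1}^n\chi(x_i)\varepsilon_iK_\lambda(x_i,\cdot),\qquad\text{which satisfies}\quad(V+\lambda J)(Z,g)=P_n(\chi\varepsilon g).\tag{6}$$

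Let $\omega(z)=\min(z^2,|z|^3)$.

**Theorem 1.** *Under* A.1, A.2, B.1, B.2 *and* (3), *we have* $E\|Z\|^2\le CN/n$, $V(Z)=\sigma^2+o_p(N/n)$ *and* $(P+P_n)\omega(Z)=o_p(N/n)$.

**Proof.** Write $Z=\sum X_i$ as in (6). The terms are independent and centered, so $E\|Z\|^2\le n^{-1}P(v_0K_\lambda)\le CN/n$. Similarly, (5) gives $EV(Z)=\sigma^2+O(\gamma^2/n)$. Also

$$\operatorname{var}V(Z)\le nE\{V(X_1)^2\}+2n^2E\{V(X_1,X_2)^2\}\le Cn^{-3}P(\chi K_\lambda^2)+2\sigma^2/n\le CN/n^2,$$

which proves the second assertion.

If $\chi(x)=1$, then $EZ(x)^2\le K_\lambda(x)/n\le\gamma$ and $|X_i(x)|\le\gamma|\varepsilon_i|$. Consequently $EZ(x)^4\le C\gamma K_\lambda(x)/n$. Up to constants, both bounds hold at $x=x_i$ conditionally on $x_i$, because the additional term is $n^{-1}\varepsilon_iK_\lambda(x_i)$. The Cauchy-Schwarz inequality gives $(P+P_n)(\chi|Z|^3)=O_p(\gamma^{1/2}N/n)$. Finally, $P(\bar\chi Z^2)\le\gamma^2\|Z\|^2$ by (5). ∎

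### 2.3. Approximation error and main result

Away from $\eta_0$, a minus log likelihood may grow only linearly. We therefore work with

$$\psi(z)=z^2/(1+|z|),\qquad Q(g)=P\psi(g)+\lambda J(g),\qquad Q_n(g)=P_n\psi(g)+\lambda J(g).$$

The function $\psi$ is convex and 1-Lipschitz, and $B\psi(z)\le\psi(Bz)\le B^2\psi(z)$ for $B\ge1$. By convexity of $b$, uniformly for $\vartheta$ in a compact subset of $\Theta$,

$$b(\vartheta+u)-b(\vartheta)-\dot b(\vartheta)u\ge c\psi(u),\qquad\{\dot b(\vartheta+u)-\dot b(\vartheta)\}u\ge c\psi(u),\tag{7}$$

the latter whenever $\vartheta+u\in\Theta$. Write $\hat g=\hat\eta-\eta_0$ and $\Delta(z)=\dot b(\eta_0+z)-\mu_0$.

**Theorem 2.** *Assume* A.1, A.2, B.1, B.2 *and* (3).

(i) *With probability tending to one* (1) *has a minimizer, and every minimizer satisfies* $Q(\hat g)=O_p(\delta^2)$.

(ii) *If $y$ is bounded, then* $Q(\hat g-Z)=o_p(\delta^2)$.

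(iii) *If $q=\infty$ and $n\lambda^{s+1/\{(3+s)r\}}\to\infty$, then* $\|\hat g-Z\|^2=o_p(\delta^2)$.

The proof occupies §§2.4–2.6.

**Theorem 3.** *Assume* A.1, A.2, B.1, B.2 *and* $\lambda\to0$.

(a) *If $y$ is bounded and $n^{1-1/q}\lambda^s\to\infty$, then*

$$D=\frac1n\sum_\nu\frac1{(1+\lambda\rho_\nu)^2}+o_p(n^{-1}\lambda^{-1/r}+\lambda).\tag{8}$$

*In the remaining parts let $q=\infty$.*

(b) *If $n\lambda^{s+1/\{(3+s)r\}}\to\infty$, then* (8) *holds with $V(\hat\eta-\eta_0)$ in place of $D$, for any family.*

(c) *If $\Theta=\mathbb R$, $|\dot b(\eta)|\le C\exp(C|\eta|)$ and $n\lambda^{s+1/(2r)}\to\infty$, then* (8) *holds.*

(d) *If $n\lambda^{s+1/r}\to\infty$, then* (8) *holds for any family.*

**Proof.** For bounded $y$, $\Theta=\mathbb R$ and $\Delta$ is bounded. We claim that, with $g=z+u$,

$$|\Delta(g)g-v_0z^2|\le C\{\psi(u)+|z|\psi(u)^{1/2}+\omega(z)\}.$$

For $|u|\le1$ this follows from $|\Delta(g)g-v_0g^2|\le C\omega(g)\le C\{\omega(z)+u^2\}$. For $|u|>1$, each of the two terms on the left is at most $C\{\psi(u)+\omega(z)\}$. Take $z=Z$ and $u=\hat g-Z$, integrate, and apply Theorems 1 and 2(ii) to obtain (a). Part (b) follows from Theorems 1 and 2(iii). Parts (c) and (d) are proved in §2.6. ∎

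When $\lambda=O(n^{-r/(r+1)})$, which includes the rate-optimal choice, (8) says that $D/\sigma^2\to1$ in probability. For cubic spline logistic regression this holds whenever $n^{-4}\ll\lambda=O(n^{-4/5})$.

The conditions in (b), (c) and (d) have the form $n\lambda^{s+\alpha/r}\to\infty$, with $\alpha=1/(3+s)$, $1/2$ and $1$. Below these exponents even the order bound can fail.

**Theorem 4.** *Fix $r>1$, $s\in[1/r,1]$, one of the parts* (b)–(d), *and a number $\alpha'$ smaller than its $\alpha$. There is a model satisfying* A.1, A.2, B.1 *and* B.2 *with $q=\infty$, and a sequence of pairs $(n,\lambda)$ with $\lambda\to0$ and $n\lambda^{s+\alpha'/r}\to\infty$, along which the loss in that part, divided by $\delta^2$, tends to infinity in probability. The responses are Bernoulli for* (b), *Poisson for* (c), *and compound Poisson for* (d).

The proof is in §2.7.

### 2.4. Clipping the linear approximation

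In this subsection, $(x_i,\varepsilon_i)$ are any independent and identically distributed pairs obeying (4), and $Z$ is defined by (6). Random signs are thus allowed, and $E\|Z\|^2\le CN/n$ still holds. Put $[z]_\theta=\max\{-\theta,\min(z,\theta)\}$.

**Lemma 1.** *For each fixed $a\ge2$ there are a random function $w$ and a random variable $R$ such that*

$$|w|\le C_a(k/n)^{1/2},\qquad V(Z-w)\le R^2,\qquad|V(Z-w,g)|\le R\{\lambda(V+J)(g)\}^{1/2}$$

*for all $g\in\mathcal H$, and $ER\le Ca^{-1}\delta$ with $C$ independent of $a$.*

**Proof.** *Step 1: reduction to a Poincaré inequality.* Condition on the design, and write $E'$ for the conditional expectation. The Laplace density $(2\beta)^{-1}\exp(-|z|/\beta)$ satisfies $\operatorname{var}h\le4\beta^2E\dot h^2$ (Bobkov and Ledoux (1997, Lemma 2.1)). Let $\xi_i$ be independent variables with this density.

By (4), the density of $\varepsilon_i+\xi_i$ lies between one half and twice the Laplace density. It therefore satisfies the same inequality with constant $C_0=16\beta^2$. Now $\varepsilon=(\varepsilon+\xi)-\xi$, $Z$ is linear in $\varepsilon$, and the conclusion is preserved under differences. By tensorization, we may thus assume that $\varepsilon$ has independent centered coordinates, has a density, and satisfies

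$$\operatorname{var}'h(\varepsilon)\le C_0E'|\nabla h(\varepsilon)|^2\quad\text{for all Lipschitz }h:\mathbb R^n\to\mathbb R.\tag{9}$$

*Step 2: splitting the design.* Let $G$ be the matrix with entries $n^{-1}\chi(x_i)\chi(x_l)K_\lambda(x_i,x_l)$, so that $\|Z\|^2=n^{-1}\varepsilon^TG\varepsilon$. Put $\mathcal T=\operatorname{tr}\{\exp(G)-I\}$. We show that $E\mathcal T\le CN$.

Truncate the kernel to $\nu\le p$. Then $G$ has the same nonzero eigenvalues as $S=\sum z_iz_i^T$, where

$$z_i=n^{-1/2}\chi(x_i)\big(\phi_\nu(x_i)(1+\lambda\rho_\nu)^{-1/2}\big)_{\nu\le p}.\tag{10}$$

Here $|z_i|\le1$ and $ES\preceq C\operatorname{diag}\{(1+\lambda\rho_\nu)^{-1}\}$. For a sum of independent matrices lying between $0$ and $I$, one has $E\operatorname{tr}\exp(S)\le\operatorname{tr}\exp(2ES)$ (Tropp (2015, Lemmas 3.5.1 and 5.4.1)). So $E\operatorname{tr}\{\exp(S)-I\}\le CN$, and Fatou's lemma removes the truncation.

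Let $M_j$, $j\ge0$, be the spectral projection of $G$ for the interval $[aj,a(j+1))$. Let $Z_j$ be $Z$ computed from $M_j\varepsilon$. Then $Z=\sum Z_j$ and $\|Z_j\|\le\{a(j+1)/n\}^{1/2}|\varepsilon|$. Since $y\le e^{-y/2}(e^y-1)$ for $y\ge0$,

$$\zeta_j^2:=E'V(Z_j)\le C_0n^{-1}\operatorname{tr}(GM_j)\le C_0e^{-aj/2}\mathcal T/n.\tag{11}$$

*Step 3: the recursion.* Let $\Pi_0$ be the identity. For $j\ge1$, let $\Pi_j$ be the $V$-orthogonal projection of $L_2(P)$ on the span of $\{\phi_\nu:\nu\in I_j\}$. Put $L_j=(a/n)^{1/2}(j+1)^2$ and $\tau_j=aL_j(C_0k_j)^{1/2}$. Starting with $T_{-1}=0$, define

$$U_j=T_{j-1}+Z_j,\qquad Y_j=\Pi_jU_j,\qquad w_j=[Y_j]_{\tau_j}-E'[Y_j]_{\tau_j},\qquad T_j=Y_j-w_j.$$

All these functions have conditional mean zero, and they vanish for large $j$.

Both $\Pi_j$ and $z\mapsto z-[z]_\tau$ are contractions. By induction, $\varepsilon\mapsto U_j$ is $L_j$-Lipschitz for the norm $V^{1/2}$. Hence $\varepsilon\mapsto Y_j(x)$ is $L_jk_j(x)^{1/2}$-Lipschitz; for $j=0$ use the bound on $\|Z_0\|$ and the reproducing property. The gradient of $T_j(x)$ vanishes almost everywhere on $\{|Y_j(x)|\le\tau_j(x)\}$. So (9) and Chebyshev's inequality yield

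$$E'T_j(x)^2\le C_0L_j^2k_j(x)\,E'1\{|Y_j(x)|>\tau_j(x)\}\le a^{-2}E'Y_j(x)^2.$$

Consequently $u_j=\{E'V(U_j)\}^{1/2}$ satisfies $u_0=\zeta_0$ and $u_j\le u_{j-1}/a+\zeta_j$. By (11),

$$(1-\sqrt2/a)\sum_{j\ge1}2^{j/2}u_j\le\sqrt2\,\zeta_0/a+\sum_{j\ge1}2^{j/2}\zeta_j\le Ca^{-1}(\mathcal T/n)^{1/2}.$$

Set $w=\sum_{j\ge0}w_j$ and $R=\sum_{j\ge1}2^{j/2}V(U_j)^{1/2}$. Then $|w|\le2\sum\tau_j\le C_a(k/n)^{1/2}$ and $ER\le Ca^{-1}\delta$. The recursion telescopes to

$$Z-w=\sum_{j\ge1}(I-\Pi_j)U_j.$$

The remaining two bounds follow, since $V((I-\Pi_j)g)\le2^j\lambda(V+J)(g)$. ∎

Fix $A\ge1$, and put $t=A\delta^2$ and $\mathcal B=\{g\in\mathcal H:Q(g)\le t\}$. Members of $\mathcal B$ need not be uniformly bounded. Part (ii) of the next lemma shows that their large values can nevertheless be ignored in the term $V(Z,g)$ of (6).

**Lemma 2.** *With suprema taken over $g\in\mathcal B$, the following hold.*

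(i) $\sup\lambda V(g)=o(\delta^2)$ *and* $\sup|\lambda J(\eta_0,g)|=o(\delta^2)$.

(ii) *For fixed $\theta\in(0,1]$,* $E\sup|P_n(\chi\varepsilon g)-V(Z,[g]_\theta)-\lambda J(Z,g)|=o(\delta^2)$.

(iii) *If $h(x,\cdot)$ is 1-Lipschitz and $h(x,0)=0$, then*

$$E\sup|P_n(\chi\varepsilon g)|+E\sup|P_n\{\chi h(\cdot,g)\}-Ph(\cdot,g)|\le CA^{1/2}\delta^2+o(\delta^2),$$

*where $C$ does not depend on $A$ or $h$.*

**Proof.** (i) The embedding of $\mathcal H$ in $L_2(P)$ is compact, and $L_2(P)$ embeds injectively in $L_1(P)$. By Ehrling's lemma, for each $\alpha>0$,

$$V(g)\le\alpha J(g)+C_\alpha(P|g|)^2.$$

On $\mathcal B$ we have $(P|g|)^2\le Ct$, so $\lambda V(g)\le\alpha t+CC_\alpha\lambda t$. This gives the first assertion. If $\eta'$ is a partial sum of the Fourier series of $\eta_0$, then

$$|\lambda J(\eta_0,g)|\le\{\lambda tJ(\eta_0-\eta')\}^{1/2}+C_{\eta'}\lambda V(g)^{1/2}.$$

Since $\lambda\le\delta^2$, the second assertion follows on letting $\eta'\to\eta_0$.

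(ii) Use $g^2=\psi(g)(1+|g|)$ where $\chi=1$, and (5) where $\chi=0$. As $|g|\le k^{1/2}\|g\|$, this gives

$$\|g\|^2\le C\{t+tn^{1/2}\|g\|+\gamma^2\|g\|^2\}.$$

Since $t\ge1/n$, we get $\|g\|\le Ctn^{1/2}$ on $\mathcal B$. By (5) again,

$$n^{-1/2}P(\bar\chi k^{1/2}|g|)\le C\gamma^2t,\qquad P(\bar\chi|g|)\le C\gamma^{3/2}t.\tag{12}$$

By (6), the quantity to be bounded is

$$|V(Z,g-[g]_\theta)|\le|V(Z-w,g)|+|V(Z-w,[g]_\theta)|+|V(w,g-[g]_\theta)|.$$

The first two terms are at most $CRt^{1/2}$, by Lemma 1, part (i) and $[g]_\theta^2\le2\psi(g)$. For the third, note that $|g-[g]_\theta|\le2\psi(g)/\theta$. The region $\chi=1$ thus contributes at most $C_a\gamma^{1/2}t/\theta$. By (12), its complement contributes at most $C_a\gamma^2t$. Take expectations, let $n\to\infty$, and then let $a\to\infty$.

(iii) On $\mathcal B$, $|V(Z,[g]_1)+\lambda J(Z,g)|\le Ct^{1/2}\|Z\|$. So (ii) bounds the first term. By symmetrization and the contraction principle (Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12)), $E\sup|(P_n-P)\{\chi h(\cdot,g)\}|$ is at most four times the first term computed with random signs. Finally, $P|\bar\chi h(\cdot,g)|=o(\delta^2)$ by (12). ∎

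### 2.5. Proof of Theorem 2, parts (i) and (ii)

Let $F(g)$ be the value of (1) at $\eta_0+g$ minus its value at $\eta_0$. By (7),

$$F(g)\ge cQ_n(g)-|P_n(\varepsilon g)|-|\lambda J(\eta_0,g)|.$$

Apply Lemma 2 with $h=\psi$, and Markov's inequality. With probability at least $1-CA^{-1/2}-o(1)$, every $g$ with $Q(g)=t$ has $Q_n(g)\ge t/2$ and $F(g)>0$. The functionals $Q_n$ and $F$ are convex and vanish at zero. Hence, on this event and for all $g\in\mathcal H$,

$$F(g)\le0\ \Rightarrow\ Q(g)<t,\qquad\qquad Q_n(g)<t/2\ \Rightarrow\ Q(g)<t.\tag{13}$$

The set $\mathcal B$ is closed and convex, and it is bounded by Lemma 2(i). Since $F$ is convex and lower semicontinuous, it attains its minimum on $\mathcal B$. By (13), this minimum is global and all minimizers lie in $\mathcal B$. As $A$ is arbitrary, (i) follows.

Now let $y$ be bounded and put $u=\hat g-Z$. For large $A$, the functions $\hat g$, $Z$ and $u$ lie in $\mathcal B$ with probability as close to one as desired. Lemma 2 then applies to them; in particular, $P_n\psi(u)=O_p(\delta^2)$. Fix $\theta\in(0,1]$. The derivative of $F$ at $\hat g$ in the direction $u$ is zero, so Lemma 2(i) and (ii) give

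$$P_n\{\Delta(\hat g)u\}+\lambda J(u)=P(v_0Z[u]_\theta)+o_p(\delta^2).\tag{14}$$

We claim that, for all real $z$ and $u$, with $c$ independent of $\theta$,

$$\Delta(z+u)u-v_0z[u]_\theta\ge(c/2)\psi(u)-C_\theta\,\omega(z).\tag{15}$$

Suppose first that $|z|\le\alpha\le1$. Then $\{\Delta(z+u)-\Delta(z)\}u\ge c\psi(u)$ by (7), while

$$|\Delta(z)u-v_0z[u]_\theta|\le C\alpha\psi(u)/\theta+Cz^2\psi(u)^{1/2}\le(c/2)\psi(u)+Cz^4$$

if $\alpha=\alpha(\theta)$ is small enough. If $|z|>\alpha$, boundedness of $\Delta$ gives

$$\Delta(z+u)u\ge c\psi(z+u)-C|z|\ge c\psi(u)-C|z|,$$

and $|z|\le\omega(z)/\alpha^2$. This proves (15). Combining it with (14) and Theorem 1, we obtain

$$cQ_n(u)\le(P-P_n)(v_0Z[u]_\theta)+o_p(\delta^2).\tag{16}$$

To handle the product on the right, let $H(z)=\int_0^z[y]_\theta\,dy$. Then

$$H(z+u)-H(z)-H(u)-z[u]_\theta=\int_0^z\big([u+y]_\theta-[u]_\theta-[y]_\theta\big)\,dy.$$

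The integral vanishes if $|z|+|u|\le\theta$, and is always at most $z^2$ in absolute value. For any $\alpha\in(0,\theta/2)$ it is therefore bounded by $\omega(z)/\alpha+\alpha^2\psi(u)/\psi(\theta/2)$. By Theorem 1, and since $\alpha$ is arbitrary, its absolute value at $(Z,u)$ has averages $o_p(\delta^2)$ under both $P$ and $P_n$.

So the right side of (16) equals $(P-P_n)[v_0\{H(\hat g)-H(Z)-H(u)\}]+o_p(\delta^2)$. The function $v_0H$ is $C\theta$-Lipschitz. By Lemma 2(iii), the first term is bounded, when $\hat g,Z,u\in\mathcal B$, by a variable of mean at most $C\theta A^{1/2}\delta^2+o(\delta^2)$. The left side of (16) does not involve $\theta$, and so $Q_n(u)=o_p(\delta^2)$.

Finally, for any fixed $B\ge1$, we have $Q_n(Bu)\le B^2Q_n(u)<t/2$ with probability tending to one. The second implication in (13) gives $BQ(u)\le Q(Bu)<t$. As $B$ is arbitrary, (ii) follows. ∎

### 2.6. Proofs of Theorem 2(iii) and Theorem 3(c), (d)

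Here $q=\infty$. Put $m=n\lambda^s$. The hypothesis of Theorem 2(iii) is $m^{3+s}/N\to\infty$, so both $N$ and $n$ are bounded by powers of $m$.

We use the matrix Bernstein inequality (Tropp (2015, Theorem 7.7.1)). If $X_i$ are independent centered symmetric matrices with $\|X_i\|_{\rm op}\le L$ and $\sum EX_i^2\preceq W$, then for $y\ge\|W\|_{\rm op}^{1/2}+L/3$,

$$\Pr\Big(\Big\|\sum X_i\Big\|_{\rm op}\ge y\Big)\le\frac{8\operatorname{tr}W}{\|W\|_{\rm op}}\exp\Big(\frac{-y^2/2}{\|W\|_{\rm op}+Ly/3}\Big).$$

Apply it to the centered versions of $v_0(x_i)z_iz_i^T$ from (10), with $L=C/m$ and $W=(C/m)\operatorname{diag}\{(1+\lambda\rho_\nu)^{-1}\}$. The bound is $CN\exp(-cmy^2)$ for fixed $y\le1$, uniformly in $p$. Hence the inner product $\langle g,h\rangle_n=P_n(v_0gh)+\lambda J(g,h)$ satisfies

$$\sup_{g\ne0}\big|\langle g,g\rangle_n/\|g\|^2-1\big|=o_p(1).\tag{17}$$

We work on the event, determined by the design, that this supremum is at most $1/2$.

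Define $\tilde g=\tilde Z+\tilde B$ by $\langle\tilde Z,h\rangle_n=P_n(\varepsilon h)$ and $\langle\tilde B,h\rangle_n=-\lambda J(\eta_0,h)$ for all $h\in\mathcal H$. By (17), $\|\tilde Z-Z\|=o_p(\delta)$. By dominated convergence,

$$\|\tilde B\|^2\le b_\lambda:=4\sum_\nu\frac{\{\lambda\rho_\nu V(\eta_0,\phi_\nu)\}^2}{1+\lambda\rho_\nu}=o(\lambda).$$

It follows that $\|\tilde B\|_\infty^2\le C\lambda^{-s}b_\lambda=o(1)$.

Given the design, $\tilde Z(x)$ is a linear combination of the $\varepsilon_i$ with variance at most $2K_\lambda(x)/n\le C/m$. So (4) gives

$$E'\exp\big[c|\tilde Z(x)|\{n/K_\lambda(x)\}^{1/2}\big]\le C.$$

A union bound yields $\max_i|\tilde g(x_i)|=o_p(1)$. Also, for any fixed $C'$,

$$(P+P_n)\{\tilde g^4\exp(C'|\tilde g|)\}=O_p(\mathcal E),\qquad\mathcal E=\frac N{nm}+\lambda^{-s}b_\lambda^2.\tag{18}$$

Note that $\mathcal E=o(\delta^2)$ and $\lambda^{-s}\mathcal E=N/m^2+o(1)$.

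Now put $u=\hat g-\tilde g$. By (7) and the equations defining $\tilde g$,

$$0\ge F(\hat g)-F(\tilde g)\ge cP_n\psi(u)+(\lambda/2)J(u)+P_n[\{\Delta(\tilde g)-v_0\tilde g\}u].$$

The $\tilde g(x_i)$ are uniformly small, so at each data point

$$|\Delta(\tilde g)-v_0\tilde g|\,|u|\le C\tilde g^2|u|\le(c/2)\psi(u)+C\tilde g^4.$$

Therefore $Q_n(u)=O_p(\mathcal E)$.

If $u\ne0$, let $y=\|u\|^2/Q_n(u)$. By (17), $y\le C_1(1+\|u\|_\infty)$. Suppose that $y>2C_1$, and apply B.2 with $\lambda'=\min(1,\lambda y)$ in place of $\lambda$:

$$y^2\le C\|u\|_\infty^2\le C\lambda'^{-s}(V+\lambda'J)(u)\le C\lambda'^{-s}yQ_n(u).$$

Since $Q_n(u)=o_p(1)$, the case $\lambda'=1$ has vanishing probability. In the other case, $y^{1+s}\le C\lambda^{-s}Q_n(u)$. Thus

$$\|u\|^2=O_p\big(\mathcal E\{1+(\lambda^{-s}\mathcal E)^{1/(1+s)}\}\big).\tag{19}$$

When the second term of $\mathcal E$ is the larger, this bound is $o(\lambda)$. When the first is the larger, it is of order at most

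$$(N/n)\{m^{-1}+(N/m^{3+s})^{1/(1+s)}\}=o(N/n).$$

Theorem 2(iii) follows.

In Theorem 3(c) and (d) we have $m^2/N\to\infty$. So $\lambda^{-s}\mathcal E\to0$, and (19) and B.2 give $\|u\|_\infty=o_p(1)$. Under the growth condition in (c), when $\|u\|_\infty\le1$,

$$|\Delta(\hat g)\hat g-v_0\hat g^2|\le C|\hat g|^3\exp(C|\hat g|)\le Cu^2+C|\tilde g|^3\exp(C|\tilde g|).$$

By (18) and the Cauchy-Schwarz inequality, the integral of the right side is $o_p(\delta^2)+O_p(\delta\mathcal E^{1/2})=o_p(\delta^2)$. So (c) follows from (b).

In (d) we also have $\|\tilde Z\|_\infty^2=O_p(N/m)=o_p(1)$. Hence $\|\hat g\|_\infty=o_p(1)$ and $D=V(\hat g)\{1+o_p(1)\}$, and (b) applies again. ∎

### 2.7. Proof of Theorem 4

Take $\eta_0=0$. For (b), (c) and (d) respectively, let $b(\eta)$ be $\log(2+e^\eta)$, $e^\eta$ and $\exp(e^\eta)$. These describe the Bernoulli family with an offset, the Poisson family, and a Poisson sum of Poisson variables. In each case $\Theta=\mathbb R$ and $b_3=\dddot b(0)>0$.

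*The model.* Choose $\varrho$ with $\max(\alpha',0)<\varrho<\alpha$. For each $\lambda=2^{-l^2}$, $l\ge l_0$, put

$$L=\log N,\qquad d=\lceil N/L\rceil,\qquad n=\lceil\lambda^{-s}N^\varrho\rceil,\qquad m=n\lambda^s\sim N^\varrho.$$

Then $n\lambda^{s+\alpha'/r}\to\infty$ and $\delta^2\sim N/n$.

To each such $\lambda$ attach a block of $d$ atoms, called cells, each of probability $\lambda^s$. A function on the block has arbitrary values $g_1,\dots,g_d$ on the cells, with mean $\bar g$. Its penalty is $\lambda^{s-1}\sum g_j^2$. The block has further atoms, at which the value is determined by the $g_j$.

- For (b), there is one atom of probability $\pi=d/(nTL)$ with value $T\bar g$, where $T=m^2L^3$.
- For (c), there is one atom of probability $n^{-2}$ with value $-d^{1/2}\bar g$.
- For (d), there are $2^d$ atoms of probability $2^{-d}n^{-2}$ each, with values $d^{-1/2}\sum\pm g_j$.

For large $l_0$, the blocks have total probability below $1/2$. Spread the remainder uniformly on $[0,1]$. There, use the cosine basis and penalize the squared $\nu$th coefficient by $\nu^r$, $\nu\ge1$. Let $\mathcal H$ be the direct sum of all these spaces.

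The eigenvalues of a block have exact order $1/\lambda$. The only exception is one eigenvalue in case (b), equal to $\{v_0\lambda(1+mL^2)\}^{-1}\ge\lambda^{-1/2}$. The blocks thus contribute $O(\rho^{1/r})$ eigenvalues below $\rho$, and A.1 and A.2 hold.

On a block, $\sum g_j^2\le CV(g)^{1-s}J(g)^s$. This bounds $g(x)^2$ at all atoms except the extra one in (b). For that atom, $\pi T^2=d\lambda^smL^2$ gives

$$V(g)^{1-s}J(g)^s\ge c(mL^2)^{1-s}d\bar g^2\ge cT^2\bar g^2,$$

because $\varrho(3+s)<1$. Since $V^{1-s}J^s\le\lambda'^{-s}(V+\lambda'J)$ for all $\lambda'>0$, B.2 holds on the blocks. It holds on $[0,1]$ because the cosines are bounded.

*The estimate.* The minimization of (1) separates over blocks. Consider the block attached to $(n,\lambda)$. Let $n_j$ be the number of observations in cell $j$, and $S_j$ the sum of their errors. Then

$$n_j\Delta(\hat g_j)+m\hat g_j=S_j+\xi,$$

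where $\xi$, the contribution of the extra atoms, is the same for all $j$. In (c) and (d) these atoms are unobserved with probability tending to one, and then $\xi=0$. In (b), $E|\xi|\le n\pi T/d=1/L$. Thus $\xi=o_p(1)$ in all cases.

By Bernstein's inequality, $\max_j(|n_j-m|+|S_j|)\le m^{0.6}$ with probability tending to one. Monotonicity of $\Delta$ then gives $|\hat g_j|\le2m^{-0.4}$. With $a_j=m+v_0n_j$, Taylor expansion yields, uniformly in $j$,

$$a_j\hat g_j=S_j+\xi-\{b_3/2+o(1)\}n_j\hat g_j^2,\qquad\hat g_j=S_j/a_j+O(m^{-0.8}).$$

Given the counts, the $S_j/m^{1/2}$ are independent, centered and asymptotically $N(0,v_0)$, with bounded fourth moments. Hence

$$(m/d)\sum\hat g_j^2\to v_0/(1+v_0)^2,\qquad(m/d)\sum S_j/a_j=O_p\{(m/d)^{1/2}\}=o_p(1).$$

It follows that, in probability,

$$\frac md\sum_j\hat g_j\to-\frac{b_3v_0}{2(1+v_0)^3}<0,\qquad\frac{m^{1/2}}d\sum_j|\hat g_j|\to\frac{v_0^{1/2}E|N(0,1)|}{1+v_0}>0.$$

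The following therefore hold with probability tending to one.

- In (b), $V(\hat g)\ge c\pi T^2/m^2\ge cLN/n$.
- In (c), $\hat g\ge cd^{1/2}/m$ at the extra atom. This exceeds a positive power of $n$, because $\varrho<1/2$. So $D\to\infty$.
- In (d), $\hat g\ge c(d/m)^{1/2}$ at one of the extra atoms. This exceeds a positive power of $n$, because $\varrho<1$. The doubly exponential growth of $\dot b$ outweighs the probability $2^{-d}n^{-2}$, so again $D\to\infty$. ∎

## 3. Discussion and Concluding Remarks

For bounded responses and bounded $\eta_0$, Theorem 3(a) with $q=2$ shows that condition A.3 of Gu and Qiu (1994) is not needed for their bound on $D$. If A.3 is retained, it confines $\hat\eta$ to a compact subset of $\Theta$ in the binomial, Poisson and gamma families. Theorem 2(i) then gives both of their bounds throughout the range (3). For logistic regression with an arbitrary bounded kernel, Theorem 3(a) needs only $n\lambda\to\infty$.

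The different exponents reflect the treatment of rare large errors. The curvature of the mean function produces a bias of order $1/m$ in each cell of §2.7, and these biases can add up at a rarely observed point. A loss that grows linearly is insensitive to this, whereas quadratic and exponential losses are not. A critical dimension of order $n^{2/3}$, as in the Poisson case, is familiar from the normal approximation of M-estimates (Portnoy (1985)).

Theorem 4 concerns the class of models defined by our assumptions. It does not exclude a wider range in (b)–(d) for a particular penalty or family, and for Gaussian responses the least squares theory cited in §1 gives one. We have not treated unbounded $\eta_0$ or data-driven $\lambda$. The squared bias is absorbed in the remainder of (8), so the expansion identifies the leading term only when $\lambda=O(n^{-r/(r+1)})$.
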